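# What do independent residuals identify in latent multiple-mediator pathways?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan and Qu deconfound a mediation analysis by giving each subject a free surrogate confounder and minimizing squared residuals, subject to the residuals being uncorrelated. We ask what this criterion extracts from the data.

For linear pathways with $r$ factors, loadings in general position and at least $3r+1$ mediators, we study global approximate minimizers under a slowly growing penalty. The treatment–mediator coefficients diverge. The possible finite limits of the mediator–outcome slopes are exactly the complement, in an affine space, of the ellipsoid of slopes that the covariances allow.

For normal errors and a continuous confounder acting through a Lipschitz, full-rank map on a cube, we prove a local equivalence. Require the residuals to be exactly independent and normal, and their polynomials of degree at most $m$ to be uncorrelated with a finite dictionary of functions of the surrogate. Near the true law, this restricts the data only through the polynomial equations of degree at most $m+1$ satisfied by the range of the map. When there are none, wrong effects meet every requirement.

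Conversely, order $m=2D-1$ identifies the effects for a scalar confounder acting through pairwise non-collinear polynomials of degree at most $D$. This needs normal errors, at least three mediators and an outcome linear in the mediators.

**Key words:** Causal identification, Coupling, Incidental parameters, Mediation analysis, Surrogate confounder

## 1 Introduction

Mediation analysis divides the effect of a treatment into a part transmitted by intermediate variables and a remainder. Its usual justification requires all confounders to be measured (Imai et al., 2010). Even randomized trials need not meet this requirement, because the mediators are not randomized.

When several variables share a confounder, their dependence carries information about it. Wang and Blei (2019) built an adjustment method on this observation. D'Amour (2019) showed that knowing the joint law of causes and confounder does not suffice for identification, and Grimmer et al. (2023) compared such adjustments with ordinary regression. Later work obtains identification from further restrictions (Miao et al., 2023; Shuai et al., 2023) or reports bounds (Zheng et al., 2021).

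Yuan and Qu (2023) propose a different kind of procedure for parallel mediators. They treat the subjects' confounder values as parameters and fit them jointly with the treatment, mediator and outcome equations. The residuals of these equations must be uncorrelated, as a working version of mutual independence. The confounding map is a factor model or the decoder of an autoencoder.

A latent variable model requires more: the residuals must also be independent of the surrogate. The criterion omits this requirement, so results about latent variable models do not describe it. We therefore ask: **what do independent residuals identify, and how much of the omitted independence must be restored?**

We give three answers, under the assumptions of Section 5.

1. With a linear factor model and enough mediators, global minimization recovers the mediators' error variances but avoids the true slopes. We find all possible finite limits of the fitted slopes.
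2. With normal errors and a full-rank nonlinear map, restoring orthogonality up to order $m$ locally enforces the map's polynomial equations of degree at most $m+1$, and nothing else. For some analytic maps, no finite order identifies the effects.
3. With normal errors, a scalar confounder, a polynomial map and a linear outcome, an explicit finite order identifies the effects. Neither the map nor the error variances need be known.

The closest work imposes some relation between scores and residuals. Terada (2024) proves consistency of matrix decomposition factor analysis, a linear method whose free scores are orthogonal to the unique factors. Janzing et al. (2009) fit a curve by making residuals independent of each other and of the latent score. Difficulties with free scores go back to Anderson and Rubin (1956).

The ellipsoid in our first result is the ignorance region of Zheng et al. (2021). The moment equations in the other two are known from measurement error models and algebraic surface fitting (Stefanski, 1989; Usevich and Markovsky, 2016). Our main contribution is the converse: these equations exhaust the local content of the criterion, even with exact independence of the residuals. To our knowledge, neither this converse nor the limits in the first result have been obtained before.

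Section 2 gives the model. Sections 3 and 4 describe the criteria and their sample version. Section 5 states the results, Section 6 works through examples, and Section 7 discusses their scope. Proofs are in the Supplementary Materials.

## 2 Background and Notation

We observe $N$ independent copies of a treatment $T\in\{0,1\}$, mediators $M\in\mathbb R^k$ and an outcome $Y$. Both arms have positive probability, and we omit covariates. The additive model of Yuan and Qu, with latent confounder $U\in\mathbb R^r$, is

$$
M=f_M(T)+g_M(U)+\varepsilon_M,\qquad Y=f_Y(T,M)+g_Y(U)+\varepsilon_Y. \tag{1}
$$

Put $d=k+1$. We call $G=(g_M,g_Y)=(g_1,\dots,g_d)$ the *decoder*. The error $\varepsilon=(\varepsilon_M,\varepsilon_Y)$ has covariance $\Psi=\operatorname{diag}(\psi_1,\dots,\psi_d)$ with all $\psi_j>0$. Its mediator block is $\Psi_M$.

The potential mediators are $M(t)=M+f_M(t)-f_M(T)$. The mediation and direct effects, assumed finite, are

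$$
\delta(t)=\mathbb E\{f_Y(t,M(1))-f_Y(t,M(0))\},\qquad
\zeta(t)=\mathbb E\{f_Y(1,M(t))-f_Y(0,M(t))\}.
$$

The total effect is $\delta(t)+\zeta(1-t)$. Fitted effects are obtained by substituting $\hat f_M$ and $\hat f_Y$.

## 3 Methodology

### 3.1 The residual criterion

A population *fit* consists of functions $\hat f_M,\hat f_Y,\hat G$ and a surrogate $\hat U$ defined jointly with the data. Its adjusted observations and residuals are

$$
Z=\big(M-\hat f_M(T),\,Y-\hat f_Y(T,M)\big),\qquad E=Z-\hat G(\hat U).
$$

There is also a treatment residual $E_T=T-\hat f_T-\hat g_T(\hat U)$.

Objective (9) of Yuan and Qu minimizes the total residual variance subject to all $k+2$ residuals being uncorrelated. Their condition (8) asks for independence. If $E$ has independent coordinates and is independent of $T$, both constraints hold with $\hat g_T=0$.

### 3.2 Orthogonality of finite order

The natural repair is to make residuals and surrogate uncorrelated as well. Fix $m\ge0$ and a *dictionary* $\mathcal C$. This is a finite-dimensional space of continuous functions of $u$ that contains the polynomials of degree at most $m$ in $\hat G(u)$. A fit is *orthogonal of order $m$* if, in each arm,

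$$
\operatorname{Cov}\{h(E),c(\hat U)\}=0
\quad\text{for all } c\in\mathcal C \text{ and all polynomials } h \text{ of degree}\le m. \tag{2}
$$

Order zero adds nothing to the original criterion.

Suppose also that $E\sim N(0,\hat\Psi)$ in each arm, and let $\xi\sim N(0,\hat\Psi)$ be independent of everything else. Expanding into monomials and applying (2) gives

$$
\mathbb E\{b(Z)\mid T\}=\mathbb E\{b(\hat G(\hat U)+\xi)\mid T\}
\quad\text{for all polynomials } b \text{ of degree}\le m+1. \tag{3}
$$

For a polynomial $P$, let $P^\dagger(z)=\mathbb E P(z+\mathrm i\xi)$. This is the unique polynomial with $\mathbb E P^\dagger(x+\xi)=P(x)$, and it has the same degree as $P$ (Stefanski, 1989). If $\deg P\le m+1$ and $P$ vanishes on the range of $\hat G$, then (3) yields the observable restriction

$$
\mathbb E\{P^\dagger(Z)\mid T\}=0. \tag{4}
$$

## 4 Estimation and Implementation

In a sample, $\hat U_1,\dots,\hat U_N$ are free parameters. Every population fit can be realized by drawing each $\hat U_i$ from its conditional law given the $i$th observation.

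For linear pathways and the factor decoder, the residual vector of subject $i$ is, up to intercepts,

$$
\big(T_i,\;M_i-aT_i,\;Y_i-cT_i-b^\top M_i\big)-A\hat U_i,\qquad A\in\mathbb R^{(k+2)\times r}.
$$

Let $\Omega$ be the sample covariance of these vectors, with positive diagonal. The penalized loss of Yuan and Qu, divided by $N$, is

$$
L_N=\operatorname{tr}\Omega+\lambda_N\|\operatorname{corr}(\Omega)-I\|_F^2 .
$$

We take $\lambda_N\to\infty$ and $\lambda_N/N\to0$, which enforces the constraint while tolerating sampling error. An *approximate minimizer* is a sequence of fits with $L_N\le\inf L_N+o_p(1)$.

## 5 Theoretical Results

We begin with the factor decoder.

**Assumption 1 (Linear pathways).** The variables have finite fourth moments and, after centering,
$$M=\alpha T+\Lambda U+\varepsilon_M,\qquad Y=c_0T+\beta^\top M+\gamma^\top U+\varepsilon_Y.$$
The errors are uncorrelated with $(T,U)$. The residual of $U$ after linear regression on $T$ has covariance $I_r$, where $r\ge1$. Every $r$ rows of $\Lambda$ are linearly independent, and $k\ge3r+1$.

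Let $\beta^\circ$ be the coefficient of $M$, and $s^2$ the residual variance, in the population linear regression of $Y$ on $(T,M)$. Put
$$\Sigma=\Lambda\Lambda^\top+\Psi_M,\qquad V=I_r-\Lambda^\top\Sigma^{-1}\Lambda .$$
Then $\beta=\beta^\circ-\Sigma^{-1}\Lambda\gamma$ and $s^2=\psi_d+\gamma^\top V\gamma$. The slopes allowed by the covariances therefore form the first of the following two disjoint sets:

$$
\mathcal I=\{\beta^\circ-\Sigma^{-1}\Lambda g: g^\top Vg<s^2\},\qquad
\mathcal O=\{\beta^\circ-\Sigma^{-1}\Lambda g: g^\top Vg\ge s^2\}.
$$

For a symmetric matrix $K$, let $\iota(K)$ be the larger of its numbers of positive and of negative eigenvalues.

**Lemma 5.1.** *Let a random vector $Z$ have covariance $C$, and let $A$ have $r$ columns. If $\operatorname{Cov}(Z-A\hat U)=\Omega$, then $\iota(C-\Omega)\le r$. Conversely, if $C$ and $\Omega$ are positive definite and $\iota(C-\Omega)\le r$, then such $A$ and $\hat U$ exist, with $\hat U$ linear in $Z$.*

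A factor model requires $C-\Omega$ to be positive semidefinite. Free surrogates also permit $r$ negative eigenvalues.

**Theorem 5.1.** *Under Assumption 1, every approximate minimizer satisfies the following.*

1. *$\hat\Omega\to\operatorname{diag}(0,\Psi_M,0)$ in probability.*
2. *$|\hat a|\to\infty$ in probability.*
3. *$\Pr(\hat b\in K)\to0$ for every compact set $K$ disjoint from $\mathcal O$.*

*Conversely, each point of $\mathcal O$ is the limit of $\hat b$ along some approximate minimizer.*

Since $\beta\in\mathcal I$, no approximate minimizer is consistent for $\beta$. This holds even when $\gamma=0$, in which case ordinary regression is consistent.

Yuan and Qu recommend a nonlinear decoder when the confounding effects have full rank. We now turn to that case.

**Assumption 2 (Full-rank confounding).** The error is normal and independent of $(T,U)$. In each arm, $U$ has a positive density on $\mathcal U=[0,1]^r$. The decoder $G$ is Lipschitz, and its range $S=G(\mathcal U)$ lies in no affine hyperplane.

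Under Assumption 2 we rescale so that $\Psi=I_d$. We also choose the intercepts so that $0$ is interior to the convex hull of $S$.

Fix an arm, and let $p_\sigma$ be the density of $G(U)+\sigma\varepsilon$ in that arm.

**Theorem 5.2.** *Under Assumption 2, fix $m\ge0$ and a dictionary for $G$. There is $\eta>0$ with the following property. Let $|\sigma-1|\le\eta$, and let $Z$ be any random vector whose density $p'$ satisfies*

$$
-\eta(1+|z|)\le\log\frac{p'(z)}{p_\sigma(z)}\le\eta\qquad(z\in\mathbb R^d). \tag{5}
$$

*Then the following are equivalent.*

*(a) There is a surrogate $\hat U\in\mathcal U$ such that $E=Z-G(\hat U)$ is exactly $N(0,\sigma^2I_d)$ and (2) holds.*

*(b) $\mathbb E P^\dagger(Z)=0$ for every polynomial $P$ of degree at most $m+1$ that vanishes on $S$. Here $P^\dagger$ is formed with covariance $\sigma^2I_d$.*

*The surrogate in (a) can be chosen with support $\mathcal U$.*

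Condition (a) prescribes an entire $d$-dimensional law, possibly with only one free number per subject. Nevertheless it amounts to finitely many moment equations. For $m=0$ there are none, and every law satisfying (5) passes, whether or not it comes from parallel mediators.

**Corollary 5.1.** *Under Assumption 2, suppose that no nonzero polynomial of degree at most $m+1$ vanishes on $S$; this is automatic for $m=0$. Fix a dictionary. For each sufficiently small $\kappa>0$ there is $\eta_0>0$ such that all measurable $\hat f_M,\hat f_Y$ uniformly within $\eta_0$ of $f_M,f_Y$ extend to a fit with these properties:*

- *the decoder is $(1+\kappa)G$;*
- *$(T,E)$ has exactly the law of $(T,\varepsilon)$;*
- *the fit is orthogonal of order $m$.*

*If $f_M(1)\ne f_M(0)$, then for each $t$ the fitted values of $(\delta(t),\zeta(t))$ cover a neighborhood of the true pair.*

Thus any loss built from the law of $(T,E)$ and the covariances (2) has the same value at these wrong fits as at the truth. Stronger tests of independence among the residuals cannot help.

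The model itself is more informative. Take $\hat f_M=f_M$ and $\hat f_Y=f_Y+at$. If $\hat U$ were fully independent of these normal residuals within arms, deconvolution would show that the supports of $\hat G(\hat U)$ in the two arms are compact and differ by a translation of length $|a|$. A common support would force $a=0$.

For polynomial decoders, a finite order restores identification.

**Assumption 3 (Polynomial confounding).** We have $r=1$ and $k\ge3$. The error is normal and independent of $(T,U)$. In each arm, $U$ has infinite support and all moments finite. The $g_j$ are polynomials of degree at most $D$, and $1,g_i,g_j$ are linearly independent whenever $i\ne j$. Each $f_Y(t,\cdot)$ is affine.

**Theorem 5.3.** *Under Assumption 3, consider a fit with a scalar surrogate having all moments finite, a polynomial decoder of degree at most $D$, and affine $\hat f_Y(t,\cdot)$. Suppose that $E\sim N(0,\hat\Psi)$ independently of $T$ for some diagonal $\hat\Psi$, and that the fit is orthogonal of order $2D-1$.*

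*Then $\hat\Psi=\Psi$, and $\hat f_M-f_M$ and $\hat f_Y-f_Y$ are constant. The fitted mediation, direct and total effects are therefore correct.*

The true parameters form such a fit, so this is a global identification result. It uses no null mediator and no consistent recovery of $U$, and treatment may depend on $U$.

## 6 Worked Examples

### 6.1 Linear confounding

Take $r=1$, $k=5$, $\Lambda=\mathbf 1$, $\gamma=1$, $\Psi=I$ and $\beta=\frac12\mathbf 1$. Then $V=1/6$, $s^2=7/6$ and $\beta^\circ=\frac23\mathbf 1$, so

$$
\mathcal O=\{x\mathbf 1: |x-2/3|\ge\sqrt7/6\}.
$$

Every finite limit of $\hat b$ misses each slope by at least $(\sqrt7-1)/6\approx0.27$. Unadjusted regression misses it by $1/6\approx0.17$.

### 6.2 Nonlinear confounding

Let $U$ be uniform on $[0,1]$ in both arms, with normal errors. Take $g_j(u)=\exp(\omega_ju)$, where the $\omega_j$ are linearly independent over $\mathbb Q$. Distinct monomials in $G$ are exponentials with distinct rates, so no nonzero polynomial vanishes on $S$. Corollary 5.1 applies at every finite order.

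Next take $g_j(u)=u^{(m+2)^{j-1}}$ for $j=1,\dots,k+1$. Distinct monomials of degree at most $m+1$ give distinct powers of $u$, by uniqueness of base-$(m+2)$ expansions. Order $m$ therefore fails for a polynomial decoder of degree $(m+2)^k$. For fixed $k$, the order in Theorem 5.3 must grow with $D$.

## 7 Discussion

A free surrogate can absorb much more dependence than a latent variable of the same dimension. In the factor model, least squares uses this freedom to leave the set of admissible slopes. In the nonlinear setting of Theorem 5.2, the remaining local restrictions come from the algebraic equations of the decoder's range.

Theorem 5.1 concerns global minimization of the squared loss. It does not describe locally converged or early-stopped backfitting, or the variant with a logistic treatment loss, so it need not conflict with the simulations of Yuan and Qu. Theorem 5.2 is local, its radius is not explicit, and it does not restrict the scores to an encoder architecture. Theorem 5.3 is a population result. We have not determined the smallest sufficient order or rates of estimation.

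## Supplementary Materials

### S1 Proof of Lemma 5.1

By diagonalization, $\iota(K)\le r$ holds exactly when the quadratic form of $K$ vanishes on a subspace of codimension at most $r$. The form of $C-\Omega$ vanishes on $\ker A^\top$, which proves necessity.

Conversely, let the columns of $B$ be a basis of such a subspace. Since $B^\top CB=B^\top\Omega B$, some orthogonal matrix $O$ satisfies $O\Omega^{1/2}B=C^{1/2}B$. Put $E=\Omega^{1/2}O^\top C^{-1/2}Z$. Then $\operatorname{Cov}E=\Omega$ and $B^\top(Z-E)=0$. Hence $Z-E$ is linear in $Z$ and lies in a fixed subspace of dimension at most $r$. ∎

The condition $\iota\le r$ is preserved under limits and under passage to principal submatrices.

### S2 Proof of Theorem 5.1

*Step 1: if $\Delta$ is diagonal and $\iota(\Lambda\Lambda^\top+\Delta)\le r$, then $\Delta\le0$.*

The form is negative definite on the vectors in $\ker\Lambda^\top$ supported where $\Delta_{jj}<0$. So there are at most $2r$ such indices, and at least $r+1$ indices have $\Delta_{jj}\ge0$.

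Suppose some $\Delta_{jj}>0$, and choose $r$ further indices with nonnegative entries. The corresponding $r$ rows of $\Lambda$ are independent, so the form is positive definite on these $r+1$ coordinates. This is a contradiction.

*Step 2: a lower bound on the loss.*

By passing to almost surely convergent subsequences, we may argue with deterministic sequences along which the sample covariance of the data converges to its population value. Consider fits with bounded loss. Their residual correlations tend to zero, so along a subsequence $\Omega\to\operatorname{diag}(D_T,D_M,D_Y)$ with $D_M$ diagonal.

Let $C$ be the sample covariance of $(T,M-aT,Y-cT-b^\top M)$. Taking Schur complements of the first entry, write
$$C=xx^\top+(0\oplus C'),\qquad \Omega=yy^\top+(0\oplus\Omega'),\qquad x_1,y_1>0.$$
On $\ker A^\top\cap(x+y)^\perp$, the forms of both $C-\Omega$ and $xx^\top-yy^\top$ vanish. This space has dimension at least $k+1-r$. Deleting the first coordinate is injective on it, because $x_1+y_1>0$. Therefore
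$$\iota(C'-\Omega')\le r. \tag{6}$$

The mediator block of $C'$ tends to $\Sigma$, whatever the fitted coefficients. Also $\Omega'\to\operatorname{diag}(D_M,D_Y)$, since the residual correlations vanish. Step 1 gives $D_M\ge\Psi_M$. Hence $\liminf L_N\ge\operatorname{tr}\Psi_M$, and if $L_N\to\operatorname{tr}\Psi_M$, then $D_M=\Psi_M$ and $D_T=D_Y=0$.

*Step 3: the bound is approached at every point of $\mathcal O$.*

Let $v=\operatorname{Var}T$, and let $\alpha^\circ$ be the regression coefficient of $M$ on $T$. Fix $g$ with $g^\top Vg\ge s^2$, a number $\theta\in(0,v)$, and $\omega\in\mathbb R^r$ with $|\omega|^2=1/\theta-1/v$. Put
$$b=\beta^\circ-\Sigma^{-1}\Lambda g,\qquad a=\alpha^\circ-\Lambda\omega .$$
Choose $c$ so that $Y-cT-b^\top M$ has regression coefficient $g^\top\omega$ on $T$.

Let $C$ now be the population covariance, and take $\Omega=\operatorname{diag}(\theta,\Psi_M,\theta)$. At $(x_0,x,y)\in\mathbb R\times\mathbb R^k\times\mathbb R$, with $z=\Lambda^\top x+yg$, the form of $C-\Omega$ equals

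$$
v(x_0+\omega^\top z)^2-\theta x_0^2+|z|^2-(g^\top Vg-s^2+\theta)y^2 .
$$

The first three terms define a form in $(x_0,z)$ with determinant $-\theta\{1+v(|\omega|^2-1/\theta)\}=0$. It is positive definite on $x_0=0$, so it is positive semidefinite of rank $r$. Thus $\iota(C-\Omega)\le r$.

Lemma 5.1 supplies a linear surrogate with residual covariance $\Omega$. Its sample correlations are $O_p(N^{-1/2})$, so its loss tends to $\operatorname{tr}\Psi_M+2\theta$. Letting $\theta\to0$ slowly proves the converse assertion. With Step 2, it also proves part 1.

*Step 4: the coefficients.*

If $\hat a$ converged along a subsequence, the $(T,M)$ block of $C-\Omega$ would tend to $xx^\top+(0\oplus\Lambda\Lambda^\top)$ with $x_1>0$. This matrix has $r+1$ positive eigenvalues, contradicting Lemma 5.1. Part 2 follows.

Suppose $\hat b\to b$ along a subsequence. Put $h=\beta^\circ-b$ and write $\Sigma h=\Lambda g+w$ with $\Lambda^\top w=0$. The limiting form in (6) is

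$$
|\Lambda^\top x+yg|^2+2y\,w^\top x+(s^2+h^\top\Sigma h-|g|^2)y^2 .
$$

If $w\ne0$, it has $r+1$ positive eigenvalues. So $w=0$. The last coefficient then equals $s^2-g^\top Vg$, and it must be nonpositive. Hence $b\in\mathcal O$, proving part 3. ∎

### S3 Three lemmas for nonlinear decoders

Fix an arm under Assumption 2. Let $\pi$ be the law of $U$, let $\phi_\sigma$ be the $N(0,\sigma^2I_d)$ density, and put $\Delta_hb=b(\cdot+h)-b$. We use the same symbol for a density and its measure.

We need two classical results.

- **Steinhaus.** A Borel subgroup of $\mathbb R^d$ of positive measure is $\mathbb R^d$.
- **Strassen (1965, Theorem 11).** For compact $S$, probability laws $q$ and $p$ on $\mathbb R^d$ have a coupling $(e,z)$ with $z-e\in S$ if and only if $q(A)+p(B)\le1$ for all compact $A,B$ with $(A+S)\cap B=\emptyset$.

We verify Strassen's condition through expansion, an idea familiar from measurable matching (Lyons and Nazarov, 2011).

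**Lemma S1.** *Let $F(e,u)$ be a polynomial of degree at most $m$ in $e$, with coefficients continuous in $u$. Suppose that $a_n,b_n$ are locally integrable and*
$$a_n(e)+b_n(e+G(u))\to F(e,u)\quad\text{in } L^1_{\rm loc}(de\otimes\pi).$$
*Then $F(e,u)=a(e)+b(e+G(u))$ for polynomials $a,b$ of degree at most $m+1$. If $F=0$, then along a subsequence $\Delta_ha_n\to0$ in $L^1_{\rm loc}$ for every $h$.*

*Proof.* Pass to a subsequence for which convergence holds in $L^1_{\rm loc}(de)$ at every $u$ in a set $\mathcal U_0$ of full measure. Let $H$ be the set of $h$ for which $\Delta_hb_n$ converges in $L^1_{\rm loc}$ to a polynomial $F_h$ of degree at most $m$.

The set $H$ is a subgroup. Both $H$ and the map $h\mapsto F_h$ are Borel, because translation is continuous in $L^1_{\rm loc}$. Subtracting the limits at two points of $\mathcal U_0$ shows that $H$ contains $G(u)-G(u_0)$ for all $u,u_0\in\mathcal U_0$.

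Fix $u_0\in\mathcal U_0$. The Lipschitz map $(u_1,\dots,u_d)\mapsto\sum_i\{G(u_i)-G(u_0)\}$ sends almost every point into $H$. Its derivative has rank $d$ on a set of positive measure. Indeed, if the columns of $DG$ lay almost everywhere in a fixed proper subspace, $S$ would lie in a hyperplane. So each successive $u_i$ enlarges a proper span with positive probability. By the coarea formula $H$ is not null, and therefore $H=\mathbb R^d$.

If $F=0$, the same argument applies to the subgroup where $F_h=0$. Since $a_n+b_n(\cdot+G(u_0))\to0$, this proves the last assertion.

In general, $F_{h+h'}=F_h(\cdot+h')+F_{h'}$, and so $\Delta_{h'}F_h=\Delta_hF_{h'}$. Consequently some polynomial $b$ of degree at most $m+1$ satisfies $\Delta_hb=F_h$ for the $d$ standard basis vectors $h$. This follows from the polynomial Poincaré lemma, since replacing monomials by falling factorials turns partial derivatives into unit differences.

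For arbitrary $h$, the polynomial $F_h-\Delta_hb$ is annihilated by all unit differences, so it is a constant. That constant is additive and Borel in $h$, hence linear. It vanishes on a basis, so $F_h=\Delta_hb$ for all $h$. It follows that
$$F(e,u)-F(e,u_0)=b(e+G(u))-b(e+G(u_0))$$
for $u\in\mathcal U_0$, and by continuity for all $u$. ∎

We next record tail bounds. Since $0$ is interior to the convex hull of $S$, compactness of the sphere gives $c_1>0$ with $\pi\{v^\top G\ge c_1\}\ge c_1$ for all unit vectors $v$. Moreover,
$$p_\sigma(z)=\phi_\sigma(z)\int\exp\{(z^\top G-|G|^2/2)/\sigma^2\}\,d\pi .$$
Hence there is $c>0$ such that, for $\sigma\in[1/2,2]$, all $e$, and all $x\in S\cup\{0\}$ with $e^\top x\le0$,

$$
p_\sigma(e+x)\ge c\exp(c|e|)\,\phi_\sigma(e),\qquad \pi\{e^\top G\le0\}\ge c. \tag{7}
$$

Fix $R>0$ and $\theta\in(0,1)$. Let $\chi(e)=\theta$ for $|e|\le R$ and $\chi(e)=1$ otherwise. Define the probability measure
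$$\nu_\sigma=\chi\phi_\sigma\otimes\pi/m_\sigma,\qquad m_\sigma=\textstyle\int\chi\phi_\sigma .$$
Let $q_\sigma$ and $\tilde p_\sigma$ be the densities of $e$ and of $z=e+G(u)$ under $\nu_\sigma$.

**Lemma S2.** *There is $\rho>0$ such that the following holds for all $\sigma\in[1/2,2]$. Let $\mathcal A\subset\mathcal A'$ be events, one determined by $e$ and the other by $z$, with $\nu_\sigma(\mathcal A)\le1/2$. Then $\nu_\sigma(\mathcal A')\ge(1+\rho)\nu_\sigma(\mathcal A)$.*

*Proof.* Otherwise there are $\sigma_n$ and nested events whose probability ratio tends to one. Write $\nu_n,q_n$ for the corresponding laws. Divide both indicators by the smaller probability, and call the results $f_n(e)$ and $g_n(z)$. Then
$$\int|f_n-g_n|\,d\nu_n\to0,\qquad \int f_n\,d\nu_n\to1,\qquad\int g_n\,d\nu_n\to1 .$$

On each ball, the densities $q_n$ are uniformly bounded above and below. By Lemma S1, along a subsequence $\Delta_hf_n\to0$ locally in $L^1$ for every $h$. Dominated convergence in $h$ gives, for each ball $B$ centered at zero,

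$$
2\,q_n(B\cap\{f_n=0\})\int_Bf_n\,dq_n=\iint_{B\times B}|f_n(e)-f_n(e')|\,dq_n\,dq_n\to0 .
$$

Since $q_n\{f_n>0\}\le1/2+o(1)$, we obtain $\int_Bf_n\,dq_n\to0$ for every large $B$.

Let $B$ have a large radius $R_1$, and put $\mathcal D=\{e\notin B,\ e^\top G(u)\le0\}$. On $\mathcal D$, (7) gives $q_\sigma(e)\le c^{-1}\exp(-cR_1)\tilde p_\sigma(z)$. Using both parts of (7),

$$
c\int_{B^c}f_n\,dq_n\le\int_{\mathcal D}f_n\,d\nu_n
\le\int_{\mathcal D}g_n\,d\nu_n+o(1)\le c^{-1}\exp(-cR_1)+o(1).
$$

For large $R_1$, this contradicts $\int f_n\,d\nu_n\to1$. ∎

**Lemma S3.** *Given $R$ and $\theta$, the following holds for sufficiently small $\eta$. If $|\sigma-1|\le\eta$ and $p'$ satisfies (5), there is a law $\mu$ of $(e,u)$ with*
$$e\sim\phi_\sigma,\qquad e+G(u)\sim p',\qquad \mu\ge(1-\chi)\phi_\sigma\otimes\pi .$$

*Proof.* Put $\tilde p'=\tilde p_\sigma+(p'-p_\sigma)/m_\sigma$. Since $\tilde p_\sigma\ge\theta p_\sigma/m_\sigma$, the following hold as $\eta\to0$, uniformly in $\sigma$ and $p'$:

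- $\tilde p'\le(1+o(1))\tilde p_\sigma$ everywhere;
- $\tilde p'/\tilde p_\sigma\to1$ uniformly on compact sets;
- $\tilde p'=p'/m_\sigma$ outside a fixed ball.

In particular, $\tilde p'$ is a probability density. We couple it with $q_\sigma$.

Let $B$ be compact with $\tilde p'(B)\le1/2$. Then
$$q_\sigma(B-S)\ge\tilde p'(B). \tag{8}$$
This is immediate if $\tilde p_\sigma(B)>1/2$. Otherwise it follows from Lemma S2 and the first property.

Now let $A$ be compact with $q_\sigma(A)\le1/2$. Split it into $A_1=A\cap\{|e|\le R_1\}$ and $A_2=A\setminus A_1$. For large $R_1$ and $\eta\le c/2$, (5) and (7) give

$$
\tilde p'(A+S)\ge\int\tilde p'(A_2+G(u))\,\pi(du)\ge K q_\sigma(A_2),\qquad K=c'\exp(cR_1/2),
$$

where $c'>0$ does not depend on $R_1$. Fix $R_1$ so that $K^{-1}+(1+\rho/2)^{-1}\le1$. For small $\eta$, Lemma S2 and the second property give $\tilde p'(A+S)\ge(1+\rho/2)q_\sigma(A_1)$. Combining the two bounds,
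$$\tilde p'(A+S)\ge q_\sigma(A). \tag{9}$$

Suppose compact $A,B$ violate Strassen's condition. By (9), $q_\sigma(A)>1/2$. If $\tilde p'(B)>1/2$, intersect $B$ with a ball to make its mass exactly $1/2$; the violation persists. This contradicts (8).

The coupling therefore exists. Lift $z-e\in S$ to $u$ by a Borel right inverse of $G$. Multiplying the resulting law by $m_\sigma$ and adding $(1-\chi)\phi_\sigma\otimes\pi$ gives $\mu$. ∎

### S4 Proofs of Theorem 5.2 and Corollary 5.1

*Proof of Theorem 5.2.* Equation (4) shows that (a) implies (b). For the converse, we perturb the law from Lemma S3 without changing the distribution of $e$ or of $e+G(u)$. We may enlarge $\mathcal C$ to contain $P\circ G$ whenever $\deg P\le m+1$.

*Available perturbations.* Let $\mathcal F$ be the span of the products $h(e)c(u)$ with $\deg h\le m$ and $c\in\mathcal C$. It is finite-dimensional; fix a norm on it. Let $\mathcal W$ be the space of signed measures with bounded, compactly supported density relative to $de\otimes\pi$ whose images under $e$ and under $e+G(u)$ are zero. Let $\mathcal F_0\subset\mathcal F$ be the annihilator of $\mathcal W$.

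Take $F\in\mathcal F_0$. By the Hahn–Banach theorem, for each ball $B$ it lies in the $L^1(B\times\mathcal U)$ closure of the sums $a(e)+b(e+G(u))$ with $a,b$ bounded. A diagonal sequence and Lemma S1 give

$$
F(e,u)=a(e)+b(e+G(u))\quad\text{for polynomials } a,b \text{ of degree}\le m+1. \tag{10}
$$

By linear algebra, the combinations of finitely many members of $\mathcal W$ represent all functionals on $\mathcal F$ that vanish on $\mathcal F_0$. Hence there are $R_0,\epsilon_0>0$ with the following property. Each such functional of norm at most $\epsilon_0$ is represented by some $w\in\mathcal W$ supported in $\{|e|\le R_0\}$, with $|w|\le\frac14\phi_\sigma\otimes\pi$ for all $\sigma\in[1/2,2]$.

*Target moments.* Define a linear functional $\ell$ on $\mathcal C$ by
$$\ell(P\circ G)=\mathbb EP^\dagger(Z)\qquad(\deg P\le m+1),$$
and by $\ell=\pi$ on a fixed complementary subspace. Condition (b) says exactly that $\ell$ is well defined. We have $\ell(1)=1$. By (5) and dominated convergence, $\ell\to\pi$ as $\eta\to0$, uniformly in $\sigma$ and $p'$.

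For $F\in\mathcal F$, put
$$J(F)=\ell\big(\mathbb EF(\sigma\varepsilon,\cdot)\big).$$
For $F$ as in (10), this gives $J(F)=\mathbb Ea(\sigma\varepsilon)+\mathbb Eb(Z)$. Thus $J-\mu$ vanishes on $\mathcal F_0$ for every law $\mu$ supplied by Lemma S3.

*Correction.* Both $\mu$ and $\phi_\sigma\otimes\pi$ exceed $(1-\chi)\phi_\sigma\otimes\pi$ by a positive measure with $e$-marginal $\chi\phi_\sigma$. Their distance as functionals on $\mathcal F$ is therefore at most a constant times $\int(1+|e|)^m\chi\phi_\sigma$.

Choose $R\ge R_0$ and $\theta\le1/2$ to make this distance at most $\epsilon_0/2$. Then choose $\eta$ so that Lemma S3 applies and $\|J-\phi_\sigma\otimes\pi\|\le\epsilon_0/2$. Represent $J-\mu$ by $w$ as above.

The measure $\mu+w$ is a probability law with the required marginals. It dominates $\frac14\phi_\sigma\otimes\pi$ on $\{|e|\le R\}$, so $u$ has full support. Under it,
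$$\mathbb E\{h(e)c(u)\}=\mathbb Eh(\sigma\varepsilon)\,\ell(c).$$
Taking $h=1$ shows that $\ell(c)=\mathbb Ec(u)$, and (2) follows. Finally, draw $\hat U$ from the conditional law of $u$ given $e+G(u)=Z$. ∎

*Proof of Corollary 5.1.* Fix an arm. The fitted vector $Z$ is obtained from $G(U)+\varepsilon$ by translating the mediator coordinates and adding a bounded function of them to the last coordinate. This bijection preserves Lebesgue measure and moves points by $O(\eta_0)$. Since $|\nabla\log p_1(z)|\le|z|+C$, the density $p_Z$ satisfies
$$|\log\{p_Z(z)/p_1(z)\}|\le C\eta_0(1+|z|).$$

Let $p^\kappa$ be the density of $(1+\kappa)G(U)+\varepsilon$, with $\kappa\le1$. Boundedness of $G$ and Jensen's inequality give
$$p^\kappa/\phi_1\ge\exp(-C\kappa)\,(p_1/\phi_1)^{1+\kappa}.$$
Using (7) for the lower bound and boundedness of $G$ for the upper bound, we obtain
$$\kappa(c|z|-C)\le\log\{p^\kappa(z)/p_1(z)\}\le C\kappa(1+|z|).$$
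If $C\eta_0\le c\kappa$, it follows that
$$-C'\kappa(1+|z|)\le\log\{p_Z(z)/p^\kappa(z)\}\le C'\kappa .$$

With $\sigma=1/(1+\kappa)$ and $\kappa$ small, the vector $\sigma Z$ thus satisfies (5). Condition (b) is vacuous. Apply Theorem 5.2 in each arm and divide by $\sigma$ to obtain the required fit.

For the last assertion, choose a mediator $j$ affected by treatment. Keep $f_M$, and add $a_1t+a_2\tanh(m_j)$ to $f_Y(t,m)$. This changes $\zeta(t)$ by $a_1$. It changes $\delta(t)$ by $a_2\,\mathbb E\{\tanh M_j(1)-\tanh M_j(0)\}$, and this expectation is nonzero. ∎

### S5 Proof of Theorem 5.3

A nonconstant plane curve parametrized by polynomials of degree at most $D$ has an irreducible implicit equation of degree at most $D$. This equation divides every polynomial that vanishes at infinitely many points of the curve.

For a pair $i\ne j$, let $Q$ be the equation of $(g_i,g_j)$ and $\hat Q$ that of $(\hat g_i,\hat g_j)$. If the fitted pair is constant, let $\hat Q$ define any line through it. Below, vectors inside $Q$ and $\hat Q$ are restricted to these two coordinates.

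By Assumption 3, $Q$ is not linear. It is also not constant along any direction, since otherwise a nonzero linear form would be constant on the curve.

Call coordinate $i$ *aligned* if $Z_i=g_i(U)+v_{t,i}+\varepsilon_i$ in arm $t$, for constants $v_{t,i}$. Every mediator coordinate is aligned.

*Step 1: variances.* Let $i,j$ be aligned. Suppose that $\hat\psi_i\le\psi_i$ and $\hat\psi_j\le\psi_j$. Applying (4) to $\hat Q^2$ gives

$$
\mathbb E\{\hat Q(G(U)+v_t+\xi')^2\mid T=t\}=0, \tag{11}
$$

where $\xi'$ is an independent centered normal vector with variances $\psi_i-\hat\psi_i$ and $\psi_j-\hat\psi_j$. If either variance were positive, $\hat Q$ would vanish on infinitely many parallel lines. So both are zero.

Suppose instead that $\hat\psi_i\ge\psi_i$ and $\hat\psi_j\ge\psi_j$. Apply (3) to the polynomial $b$ with $\mathbb Eb(x+\varepsilon)=Q(x-v_t)^2$. This gives
$$\mathbb E\{Q(\hat G(\hat U)-v_t+\xi')^2\mid T=t\}=0,$$
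where the variance differences defining $\xi'$ are now reversed. A positive difference would make $Q$ vanish on a line. This is impossible because $Q$ is irreducible and not linear.

Among three mediators, two variance differences have the same weak sign, so both vanish. Pairing one of these mediators with any other aligned coordinate $i$ gives $\hat\psi_i=\psi_i$.

*Step 2: shifts.* For an aligned pair, (11) now holds with $\xi'=0$. By irreducibility, $\hat Q(\cdot+v_t)=c_tQ$ with $c_t\ne0$. Comparing highest-degree terms gives $c_0=c_1$.

Thus $Q$ is invariant under translation by $v_1-v_0$. A periodic polynomial is constant along its period, so $v_0=v_1=:v$ on this pair. In addition, $Q(\cdot-v)$ vanishes on the fitted curve.

*Step 3: outcome slopes.* In arm $t$,
$$Z_d=g_d(U)+\varepsilon_d+s_t^\top M+\text{constant},$$
where $s_t$ is the true slope minus the fitted slope.

Take two mediators $i,j$, and put $H=Q\,\partial_lQ$ for $l\in\{i,j\}$. The polynomial $H(z-v)z_d$ has degree at most $2D$ and vanishes on the fitted range. By (4) and Step 1,
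$$\mathbb E\{H^\dagger(G(U)+\varepsilon)\,Z_d\mid T=t\}=0 .$$

Given $(T,U)$, the first factor has mean $H(G(U))=0$ and depends only on $\varepsilon_i,\varepsilon_j$. So only the terms $s_{t,i}\varepsilon_i+s_{t,j}\varepsilon_j$ of $Z_d$ contribute. Gaussian integration by parts, for both choices of $l$, gives

$$
\mathbb E\{\nabla Q(G(U))\,\nabla Q(G(U))^\top\mid T=t\}\,w=0,\qquad w=(\psi_is_{t,i},\,\psi_js_{t,j})^\top .
$$

Hence $w^\top\nabla Q$ vanishes at infinitely many points of the curve. Its degree is smaller than that of $Q$, so it is identically zero. Since $Q$ is constant along no direction, $w=0$.

The pair was arbitrary, so $s_t=0$. The outcome coordinate is therefore aligned, and Steps 1 and 2 apply to it as well. ∎
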